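# Sharp Limits of Envelope-Based Attack Detection for Undirected Multi-Agent Systems over Transient and Steady Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**—An envelope detector accuses a neighbor when its disagreement with the receiving agent exceeds a prescribed curve. Gao et al. combine such a detector with the condition that every link has several two-hop paths. This paper determines, up to absolute constants, how large the disagreement between two *normal* agents can become, and hence how tight the envelope can be. We study the mean dynamics of their leader-following protocol with a common vanishing gain. The networks are undirected with unit weights, and have at most $N$ normal followers and at least $q$ two-hop paths per link. In the transient stage, without attack, the worst amplification of the initial disagreement has order $\min\{(N^2/(q+1))^{1/3},\,N/(q+1)\}$. In the steady stage, the worst amplification of bounded Byzantine inputs at $D$ followers has order $\frac{D}{q+1}\ln\frac{eN}{D+q}$. Consequently, for every fixed $q$, there are large bounded-degree networks in which one attacker gets a normal agent accused while using a vanishing fraction of the envelope. The logarithm disappears if links are tested on their energy. On directed networks the amplification can be exponential.

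## I. Introduction

Multi-agent systems (MASs) rely on exchanged state information, so one Byzantine agent can influence the whole network. Defenses at the agent layer are of two kinds. Filtering schemes such as W-MSR [2] discard extreme values without deciding who is faulty. Detection schemes identify and isolate the faulty agents, for instance by two-hop cross-checking [3]. The second approach must avoid false accusations, since each one removes a sound link.

Gao et al. [1] proposed a detector intended for both the transient and the steady stage. It compares the disagreement on each link with an envelope $\tau(k)+\delta$, where $\tau$ has a coefficient $M_r$ and decays at the convergence rate established in [4]. Misbehavior inside the envelope is tolerated. Their Theorem 2 adds the condition that each link has $L+P+1$ two-hop paths, where $L$ and $P$ bound the numbers of Byzantine neighbors and attacked channels. Two questions remain. How large must $M_r$ be? How much of the envelope can an attacker use before the links between *normal* agents leave it?

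Both questions concern peak values on a single link. Peak propagation along chains is the subject of string stability [5]. For general graphs, the known limits mainly concern $\mathcal H_2$ norms [6] and $\mathcal H_\infty$ norms [7], and effective resistance is known to give the gain margin of a link [8]. Static electrical flows have been studied in depth [9], but they miss the effect found here, which needs an attack acting on many time scales. To our knowledge, neither worst-case order below has been determined before.

For undirected unit-weight networks with a common gain, the contributions are as follows.

1. The attack-free overshoot of the mean link disagreement is determined within a constant factor (Theorem 1). For fixed $q$ it is $\Theta(N^{2/3})$, whereas the usual diameter and energy estimates give $O(N)$.
2. The steady-stage gain from Byzantine inputs to a normal link is determined within a constant factor for all $N$, $q$ and $D$ (Theorem 2). For fixed $L$ and $D$, tolerating the whole offset $\delta$ without persistent false alarms takes $\Theta(\log N)$ two-hop paths per link.
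3. From zero initial error, the corresponding energy gain has a bound independent of $N$ (Proposition 1).

Section II describes the model and Section III proves the results. Section IV gives two examples, and Section V concludes.

## II. Preliminaries

### A. Notations and Graph Theory

The normal agents are a leader $0$ and some followers. They form a connected simple undirected graph with maximum degree $\Delta$. The leader ignores what it receives. Let $\mathcal N(N,q)$, with $N\ge q+1\ge1$, be the class of such graphs with at most $N$ followers in which the ends of every link have at least $q$ common neighbors. Put
$$\sigma=q+2,\qquad \rho=2/\sigma .$$

Vectors are indexed by the followers and extended by $f_0=0$. The unit vectors are $\mathbf e_i$, with $\mathbf e_0=0$. The Euclidean norm is $\|\cdot\|$. For a function of time, $\|\cdot\|_1$ is the integral of its absolute value over $[0,\infty)$. The grounded Laplacian $H$ is the symmetric matrix with
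$$f^THf=\mathcal E(f):=\sum_{\text{links }\{i,j\}}(f_i-f_j)^2 .$$
Its eigenvalues lie in $(0,2\Delta]$. For $r\ge0$ write $G_r=(H+rI)^{-1}$.

We use standard facts on electrical networks [10], chiefly the *maximum principle*: if $f\ge0$ on a set $U$ of followers and $(H+rI)f\ge0$ off $U$, then $f\ge0$. It implies $0\le G_r(i,u)\le G_r(u,u)$ and $rG_r\mathbf 1\le\mathbf 1$.

### B. System Description

With unit weights and a common gain, the protocol of [1] is
$$x_i(k+1)=(A+BK_1)x_i(k)+a(k)B\sum_{j}K_2\big(y_{ij}(k)-x_i(k)\big).$$
The sum runs over the in-neighbors of $i$, and is empty for the leader. A normal neighbor delivers $y_{ij}=x_j$ plus zero-mean noise. The gains of [1] satisfy $K_2B=1$ and $K_2(A+BK_1)=K_2$. Define
$$z_i=K_2\,\mathbb E(x_i-x_0),\qquad d_{ij}=K_2\,\mathbb E(y_{ij}-x_i).$$
Then $d_{ij}=z_j-z_i$ on a normal link, and
$$z(k+1)=(I-a(k)H)z(k)+a(k)w(k).\tag{1}$$
Here $w_i$ is the sum of $d_{ij}$ over the Byzantine neighbors $j$ of $i$. A Byzantine agent can prescribe $d_{ij}$ by returning the state of $i$ with a bias. No channel is attacked.

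**Assumption 1.** $0<a(k)\le1/(2\Delta)$, $\sum_k a(k)=\infty$ and $a(k)\to0$.

Write $T_k=\sum_{l<k}a(l)$. Agent $i$ raises an alarm against $j$ when
$$|d_{ij}(k)|>\theta(k),\tag{2}$$
where the envelope satisfies $\theta(k)\ge\delta>0$ and $\theta(k)\to\delta$.

**Definition 1.** The following suprema are over networks in $\mathcal N(N,q)$, their links, and gains satisfying Assumption 1.

- $M(N,q)$ is the supremum of $\sup_k|d_{ij}(k)|$ when $w=0$ and all initial link disagreements are at most $1$ in absolute value.
- $\Gamma(N,q,D)$ is the supremum of $\limsup_k|d_{ij}(k)|$ when $w$ is supported on a set $S$ of at most $D$ followers and $\limsup_k\|w(k)\|_\infty\le1$.

**Remark 1.** Test (2) is the envelope test as plotted in the simulations of [1]. Algorithm 2 of [1] instead bounds the ratio of consecutive disagreements. Without noise, that form already fails on a normal link whose disagreement moves away from zero.

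Also, [1] measures $\mathbb E\|y_{ij}-x_i\|$, which equals $|d_{ij}|$ for noise-free scalar agents. For noise-free agents of any order, our lower bounds hold for that measure too. Indeed, $|d_{ij}|\le\|K_2\|\,\|y_{ij}-x_i\|$, with equality for initial differences and Byzantine biases parallel to $K_2^T$. Our upper bounds concern $d_{ij}$.

## III. Main Results

We begin with the estimates through which the two-hop paths enter.

**Lemma 1.** Let $\{u,v\}$ be a link with $u$ a follower, and let $b=\mathbf e_u-\mathbf e_v$. For $r>0$ put $y=G_rb$, $\gamma=G_r\mathbf e_u$ and $\varphi=H^{-1}b$. Then:

(a) $(b^Tf)^2\le\rho\,\mathcal E(f)$ for every $f$.

(b) $b^Ty$, $b^T\varphi$, $\|y\|_\infty$ and $\|\varphi\|_\infty$ all lie in $[0,\rho]$.

(c) $\varphi^Ty\le 2\rho^2/(r\gamma_u)$ and $r\|\gamma\|\|y\|\le2\rho$.

*Proof.* (a) The link contributes $(b^Tf)^2$ to $\mathcal E(f)$. Each of the $q$ two-hop paths contributes at least half as much.

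(b) We have $b^Ty=\mathcal E(y)+r\|y\|^2\ge(b^Ty)^2/\rho$. Hence $0\le y_u-y_v\le\rho$ and $r\|y\|^2\le\rho$. By symmetry of $G_r$, $y_u=\gamma_u-\gamma_v\ge0$, and likewise $y_v\le0$. The maximum principle gives $\|y\|_\infty\le\rho$. The same argument with $r=0$ applies to $\varphi$.

(c) Note that $r\|\gamma\|^2\le\gamma^T(H+rI)\gamma=\gamma_u$. Suppose first that $\gamma_u\le2\rho$. The resolvent identity gives $r\varphi^Ty=b^T\varphi-b^Ty\le\rho\le2\rho^2/\gamma_u$. Also $r\|\gamma\|\|y\|\le\sqrt{\gamma_u\rho}\le2\rho$.

Suppose now that $\gamma_u>2\rho$. Then $\gamma_v=\gamma_u-y_u\ge\gamma_u/2$. Thus $|y_i|\le2\rho\gamma_i/\gamma_u$ holds at $u$ and $v$, and hence everywhere by the maximum principle. Both claims follow, using $\mathbf 1^T\gamma\le1/r$ and $r\|\gamma\|^2\le\gamma_u$ respectively. ∎

### A. Limit for the Transient Stage

**Theorem 1.** Let $n=N+1$ and $\Lambda=\min\{n/\sigma,\,(n^2/\sigma)^{1/3}\}$. Then
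$$\Lambda/27\le M(N,q)\le5\Lambda .$$
The network giving the lower bound does so for every gain sequence satisfying Assumption 1.

*Proof.* **Upper bound.** Put $f=z(0)$. For an integer $m$, let $\pi_m$ be the projection of $\mathbb R$ onto $[m,m+1]$. Define the *level* $f^{(m)}_i=\pi_m(f_i)-\pi_m(0)$, so that $f=\sum_mf^{(m)}$. The values of a level, including the leader's, lie in an interval of length $1$. Each update takes convex combinations. So each level contributes at most $1$ to any disagreement at any time.

Let $X_m$ be the set of agents with $m-1<f_i<m+2$. Each agent lies in at most three such sets, so $\sum_m|X_m|\le3n$. Suppose $f^{(m)}$ differs across a link $\{i,j\}$ with $f_i<f_j$. Then $f_i<m+1$ and $f_j>m$, so $i$, $j$ and all their common neighbors lie in $X_m$. Every nonzero level therefore has $|X_m|\ge\sigma$, which gives $M\le3n/\sigma$.

Next fix $p>0$. At most $3n/p$ levels have $|X_m|>p$. Let $f'$ be the sum of the other levels. It differs by at most $1$ across any link, and it differs at all on at most
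$$\sum_{m:\,|X_m|\le p}|X_m|^2/2\le3np/2$$
links. Hence $\mathcal E(f')\le3np/2$. The updates do not increase $\mathcal E$, so Lemma 1(a) yields
$$M\le 3n/p+\sqrt{3np/\sigma}.$$
Taking $p=(3n\sigma)^{1/3}$ gives $M\le2(9n^2/\sigma)^{1/3}$. The two estimates together imply $M\le5\Lambda$.

**Lower bound.** Put $p=\lceil n/\Lambda\rceil$ and $\ell=\lfloor(n-\sigma)/p\rfloor$. Then
$$p\ge\sigma,\qquad p\le\tfrac32 n/\Lambda,\qquad \ell\sigma\le p^2 .$$
If $\ell=0$, then $\Lambda<3$ and the bound follows from $M\ge1$. Assume $\ell\ge1$.

Take a clique on $\sigma$ agents containing the leader and a follower $u$. Add cliques $V_1,\dots,V_\ell$ of size $p$. Join $u$ to all of $V_1$, and join consecutive cliques $V_j,V_{j+1}$ completely. This network lies in $\mathcal N(N,q)$. Start with $z=0$ on the first clique and $z=j$ on $V_j$, and put $Z=\mathbf 1^Tz(0)=p\ell(\ell+1)/2$.

The vector $g=H^{-1}\mathbf e_u$ equals $\rho$ on $u$ and on every $V_j$, and $\rho/2$ on the remaining followers. The vector $\xi=H^{-1}\mathbf 1$ has $\xi_u=\mathbf 1^Tg\le2\rho p\ell$. It increases by $\ell$ from $u$ to $V_1$, and by $(\ell-j)/p$ from $V_j$ to $V_{j+1}$. Hence on every $V_j$,
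$$\xi\le2\rho p\ell+\ell+\ell^2/(2p)\le3\rho p\ell .$$

Since $z(k)\to0$, telescoping (1) gives $\sum_{k\ge l}a(k)z(k)=H^{-1}z(l)$. Applying this once, and then twice, we obtain
$$m_0:=\sum_ka(k)z_u(k)=g^Tz(0)=\rho Z,$$
$$m_1:=\sum_ka(k)T_{k+1}z_u(k)=g^TH^{-1}z(0)\le\rho\,\xi^Tz(0)\le3\rho^2p\ell Z .$$

Let $F(t)=z_u(k)\ge0$ on $[T_k,T_{k+1})$. Then $\int F=m_0$ and $\int tF\le m_1$. For a given integral and supremum, the first moment is smallest when all the mass is placed as early as possible. Thus $\int tF\ge m_0^2/(2\sup F)$, and
$$\sup_kz_u(k)\ge\frac{m_0^2}{2m_1}\ge\frac{\ell+1}{12}.$$
Finally, $\ell+1\ge\frac23(\ell+2)\ge\frac23\,n/p\ge\frac49\Lambda$. The disagreement on the link $\{0,u\}$ therefore reaches $\Lambda/27$. ∎

**Remark 2.** If initial disagreements can be as large as $d_0$, an envelope that is free of false alarms on $\mathcal N(N,q)$ needs $M_r+\delta\ge\Lambda d_0/27$. Otherwise the leader itself is accused in the example, with no attacker present. The count of narrow levels behind the exponent $2/3$ resembles the argument of Even and Tarjan for unit-capacity flows [11].

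### B. Limit for the Steady Stage

**Theorem 2.** There are absolute constants $c_1,c_2>0$ such that, for all $1\le D\le N$ and $0\le q\le N-1$,
$$c_1\frac{D}{q+1}\ln\frac{eN}{D+q}\;\le\;\Gamma(N,q,D)\;\le\;c_2\frac{D}{q+1}\ln\frac{eN}{D+q}.$$
The lower bound holds on networks with $\Delta\le4(q+1)$, for every gain sequence satisfying Assumption 1.

Fix a link $\{u,v\}$, keep the notation of Lemma 1, and put $h(t)=e^{-tH}b$. We first remove the gains from the problem.

**Lemma 2.** For inputs supported on $S$ with $\limsup_k\|w(k)\|_\infty\le1$, the largest value of $\limsup_k|b^Tz(k)|$ is $\sum_{i\in S}\|h_i\|_1$. It is attained with $\|w(k)\|_\infty\le1$ for all $k$.

*Proof.* Let $\Phi(k,l)=\prod_{j=l}^{k-1}(I-a(j)H)$. Then $0\preceq\Phi(k,l)\preceq e^{-(T_k-T_l)H}$, and
$$b^Tz(k)=b^T\Phi(k,0)z(0)+\sum_{l<k}a(l)\,w(l)^T\Phi(k,l+1)b .$$
The first term tends to zero. Fix $T>0$. The terms with $T_k-T_{l+1}>T$ contribute $O(e^{-\lambda_{\min}(H)T})$, uniformly in $k$.

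In the remaining terms the gains tend to zero as $k\to\infty$. Hence $\Phi(k,l+1)-e^{-(T_k-T_{l+1})H}\to0$ uniformly, and the sum of $a(l)|(\Phi(k,l+1)b)_i|$ over these terms converges to $\int_0^T|h_i|$ as a Riemann sum. Letting $T\to\infty$ proves the upper bound.

For equality, choose $k_1<k_2<\cdots$ with $T_{k_{j+1}}-T_{k_j}\to\infty$. For $i\in S$ and $k_j\le l<k_{j+1}$, set $w_i(l)=\operatorname{sign}(\Phi(k_{j+1},l+1)b)_i$. ∎

*Proof of the upper bound in Theorem 2.* If $v$ is the leader, then $h\ge0$ and $\|h_i\|_1=\varphi_i\le\rho$, which suffices. Assume that $u$ and $v$ are followers.

**Step 1: time windows at $u$.** Define
$$c(t)=\frac1{[(I+tH)^{-1}]_{uu}}=\frac{t}{G_{1/t}(u,u)}.$$
This function increases continuously from $c(0)=1$ to infinity, and $c(t)/t$ is nonincreasing. Roughly, it counts the agents over which an impulse at $u$ has spread by time $t$.

Since $h_u(t)=\mathbf e_u^THe^{-tH}\varphi$, applying the Cauchy–Schwarz inequality to the form $He^{-tH}$ and then in time gives
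$$\Big(\int_{t_1}^{t_2}|h_u|\Big)^2\le \mathbf e_u^Te^{-t_1H}\mathbf e_u\cdot\varphi^T(I-e^{-t_2H})\varphi .$$
The first factor is at most $1/c(t_1)$, because $e^{-x}\le1/(1+x)$. The second is at most $\|\varphi\|^2\le N\rho^2$. Since $1-e^{-x}\le2x/(1+x)$, it is also at most $2\varphi^TG_{1/t_2}b$, and this is at most $4\rho^2c(t_2)$ by Lemma 1(c). Hence
$$\int_{t_1}^{t_2}|h_u|\le\rho\sqrt{\frac{\min\{4c(t_2),N\}}{c(t_1)}},\qquad0\le t_1<t_2\le\infty.\tag{3}$$
In particular, an interval on which $c$ grows by a factor of at most $4$ contributes at most $4\rho$.

Put $K=\max\{D,1/\rho\}\in[1,N]$, and define $T$ by $c(T)=K$. After time $T$, use $\lceil\log_4(N/K)\rceil$ such intervals, and then (3) with $t_2=\infty$. This gives
$$\int_T^\infty|h_u|\le\rho\big(5+3\ln(N/K)\big).\tag{4}$$

**Step 2: the other followers.** Let $W$ be the set of followers other than $u$ and $v$. Let $H_W$ be the corresponding principal submatrix, and let $\beta$ be the indicator of the neighbors of $u$ in $W$. Put $\mu(t)=e^{-tH_W}\beta$ for $t\ge0$, and $\mu(t)=0$ for $t<0$. Then $\mu\ge0$. Also $\|\mu_i\|_1=(H_W^{-1}\beta)_i\le1$, since $H_W\mathbf 1\ge\beta$.

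Define $\tilde\mu$ in the same way from $v$. Since $h(0)$ vanishes on $W$,
$$h_i=\mu_i*h_u+\tilde\mu_i*h_v\qquad(i\in W).$$
By symmetry between $u$ and $v$, it suffices to bound
$$\|h_u\|_1+\sum_{i\in S\cap W}\|\mu_i*h_u\|_1.\tag{5}$$
By (4), the part of $h_u$ after time $T$ contributes at most $(D+1)\rho(5+3\ln(N/K))$ to (5). We show that the early part $f=h_u1_{[0,T]}$ contributes $O(\rho D)$. As $K\ge(D+q)/3$, this will finish the proof.

**Step 3: the early part when $K=1/\rho$.** The agent $u$ has at least $q+1$ neighbors. So every vector $x$ with $x_u=1$ satisfies
$$\mathcal E(x)+\|x\|^2\ge1+\sum_{j\sim u}\big[(1-x_j)^2+x_j^2\big]\ge1/\rho .$$
Taking $x=G_1\mathbf e_u/G_1(u,u)$ shows that $G_1(u,u)\le\rho$. Thus $c(1)\ge K$ and $T\le1$. Since $e^{-tH}$ has nonnegative entries,
$$\|f\|_1\le e\,\big(G_1(u,u)+G_1(u,v)\big)\le6\rho .$$
The contribution to (5) is at most $6\rho(D+1)$.

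**Step 4: the early part when $K=D$.** Cut $[0,T]$ at the times where $c=D/4^j$. By (3),
$$\|f\|_1\le\int_0^T|h_u|\sqrt c\,dt\le\sum_{j\ge0}4\rho\sqrt D\,2^{-j}=8\rho\sqrt D.\tag{6}$$

Let $\omega_i(t)=\int_0^\infty|\mu_i(s-t)-\mu_i(s)|\,ds$. We claim that
$$\|\omega(t)\|\le17\sqrt{c(t)}.\tag{7}$$
To see this, put $\chi_r=\int_0^\infty e^{-rs}\mu(s)\,ds=(H_W+rI)^{-1}\beta$. The restriction of $\gamma=G_r\mathbf e_u$ to $W$ satisfies $(H_W+rI)\gamma_W\ge\gamma_u\beta$. Hence $0\le\chi_r\le\gamma_W/\gamma_u$, and $\|\chi_r\|^2\le1/(r\gamma_u)=c(1/r)$.

Next, $\mu'(s)=-H_W(H_W+I/s)e^{-sH_W}\chi_{1/s}$, and $x(x+1)e^{-x}\le1$ for $x\ge0$. So for $s\ge t$,
$$\|\mu'(s)\|\le s^{-2}\sqrt{c(s)}\le s^{-3/2}\sqrt{c(t)/t}.$$
Splitting the integral defining $\omega_i(t)$ at $s=2t$ gives
$$\omega_i(t)\le2\int_0^{2t}\mu_i+t\int_t^\infty|\mu_i'|\le2e^2(\chi_{1/t})_i+t\int_t^\infty|\mu_i'| .$$
Minkowski's inequality now yields $\|\omega(t)\|\le(2e^2+2)\sqrt{c(t)}$, which proves (7).

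Finally, write
$$(\mu_i*f)(s)=\mu_i(s)\int_0^Th_u+\int_0^Th_u(t)\big[\mu_i(s-t)-\mu_i(s)\big]dt .$$
Here $|\int_0^Th_u|=|\varphi_u-(e^{-TH}\varphi)_u|\le2\rho$. Integrate the absolute value over $s$ and sum over $i$. By Cauchy–Schwarz, (7) and (6),
$$\sum_{i\in S\cap W}\|\mu_i*f\|_1\le2\rho D+17\sqrt D\int_0^T|h_u|\sqrt c\,dt\le138\rho D .$$
Together with (6) and Lemma 2, this proves the upper bound. ∎

*Proof of the lower bound in Theorem 2.* We have $y(r):=G_rb=\int_0^\infty e^{-rt}h(t)\,dt$. For any monotone sequence $r_j$ in $[0,\infty]$, with $y(\infty)=0$, it follows that
$$\|h_i\|_1\ge\sum_j|y_i(r_{j+1})-y_i(r_j)|.\tag{8}$$
We build a network in which $y_i(r)$ oscillates many times. The idea is to place ever larger groups of agents alternately on the two sides of one link.

**Step 1: the network.** A *block* is a clique on $q+2$ agents, two of which are called poles. Its effective resistance between the poles is $\rho$. We describe a tree, and then replace each of its edges by a block whose poles are the ends of that edge.

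Put $\nu=q+1$. Let $\ell_0\ge1$ be the least power of two that is at least $D/\nu$, and let $\ell_j=64^j\ell_0$. Fix $m\ge1$. The tree consists of:

- an edge $\{u,v\}$;
- a path of length $\ell_{2m+1}$ from $u$, ending at the leader;
- a path of length $\ell_{2m}$ from $v$;
- for each $j=1,\dots,2m$, a complete binary tree with $\ell_{j+2}$ leaves, rooted at distance $\ell_j$ along the path from $u$ if $j$ is odd, and along the path from $v$ if $j$ is even.

Let $S$ be any $D$ agents in the first $\ell_0$ blocks of the path from $u$. Every link has $q$ two-hop paths, and $\Delta\le4\nu$. There are at most $3\ell_{2m+2}$ blocks, and $\nu\ell_0\le2(D+q)$. So the number of followers is at most $6(D+q)64^{2m+2}$.

**Step 2: reduction to two admittances.** Deleting the links and the non-pole agents of the central block leaves a $u$-side and a $v$-side. For $x\in\{u,v\}$ and $\eta=rq/(2+r)$, put
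$$Y_x=\eta+\min\{\mathcal E(f)+r\|f\|^2:\ f\text{ on the }x\text{-side},\ f_x=1\},$$
where $\mathcal E$ counts only the links of that side and $f_0=0$. On the $u$-side we have $y=y_u\psi$, where $\psi$ is the minimizer and $0\le\psi\le1$. The same holds for $v$.

The non-pole agents of the central block have the value $(y_u+y_v)/(2+r)$. With $\kappa=y_u-y_v$, the equations at $u$ and $v$ become
$$Y_uy_u+\tfrac{\sigma-\eta}2\kappa=1,\qquad Y_vy_v-\tfrac{\sigma-\eta}2\kappa=-1 .$$
Solving them and using Lemma 1(b) gives
$$y_u=\frac{\kappa Y_v}{Y_u+Y_v},\qquad \frac1{1/\rho+\min\{Y_u,Y_v\}}\le\kappa\le\rho.\tag{9}$$

**Step 3: the two sides at $r_j=1/(\rho\nu\ell_j\ell_{j+2})$.** Consider first the side containing binary tree $j$. Send a unit flow from the central pole to the root, and split it evenly down the tree. In each leaf block, divide it equally among the $\nu$ agents other than the upper pole. Since $1/\nu\le\rho$, this flow has energy at most $\rho(\ell_j+\sum_{i\ge1}2^{-i})=\rho(\ell_j+1)$.

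For $f$ as in the definition of $Y_x$, let $\bar f$ be its average over these $\nu\ell_{j+2}$ receiving agents. Cauchy–Schwarz gives
$$(1-\bar f)^2\le\rho(\ell_j+1)\mathcal E(f),\qquad \bar f^2\le\rho\ell_j\,r_j\|f\|^2 .$$
Hence $1\le\rho(2\ell_j+1)(\mathcal E(f)+r_j\|f\|^2)$. This side therefore has $Y\ge1/(3\rho\ell_j)$.

On the other side, test with $f=\max\{0,1-s/\ell_{j+1}\}$ at distance $s$ along the path. Extend $f$ constantly over each binary tree, and give each non-pole agent the average of its two poles. Then $\mathcal E(f)=1/(\rho\ell_{j+1})$. Moreover, $f$ is nonzero on at most
$$\ell_{j+1}+2(\ell_{j+1}+\ell_{j-1}+\cdots)\le3.01\,\ell_{j+1}$$
blocks. Thus $\|f\|^2+\eta/r_j\le4\nu\ell_{j+1}$, and this side has $Y\le5/(64\rho\ell_j)$.

**Step 4: oscillation.** By Step 3 and (9), at every $r_j$ we have $\kappa\ge0.99\rho$, and the smaller admittance is less than a fifth of $Y_u+Y_v$.

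For odd $j$ the smaller one is $Y_v$. Hence $y_i\le y_u\le0.2\rho$ for $i\in S$.

For even $j$ we get $y_u\ge0.79\rho$. An agent $i\in S$ is at effective resistance at most $\rho\ell_0$ from $u$. So
$$(1-\psi_i)^2\le\rho\ell_0Y_u\le5/4096,$$
which gives $y_i\ge0.7\rho$.

Inequality (8) now yields
$$\sum_{i\in S}\|h_i\|_1\ge(2m-1)D\rho/2.\tag{10}$$
If $N\ge6\cdot64^4(D+q)$, take the largest $m$ with $6(D+q)64^{2m+2}\le N$. Then (10) and Lemma 2 prove the bound.

Otherwise the logarithm in the theorem is bounded. Take a path of $\lfloor N/\nu\rfloor$ blocks with the leader as an end pole. It has at least $N/2$ followers. Apply $w_i=1$ at $\lceil D/2\rceil$ of them. At equilibrium, the disagreements on the leader's $\nu$ links sum to the total input. One of them is therefore at least $D/(2\nu)$, which suffices. ∎

### C. Consequences for Detection

**Corollary 1.** Suppose that each follower has at most $L$ Byzantine neighbors, and that at most $D$ followers receive a nonzero Byzantine disagreement. Suppose that $|d_{ij}(k)|\le\varepsilon\delta$ on all Byzantine links, where $\varepsilon\le1$, so that these links never raise an alarm. Assume that no link is removed, and write $\Gamma=\Gamma(N,q,D)$.

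1. If $\varepsilon<1/(L\Gamma)$, then on every network in $\mathcal N(N,q)$ the normal links raise only finitely many alarms.
2. If $\varepsilon>1/(L\Gamma)$, then for some such network and attack a normal link raises infinitely many alarms.

*Proof.* The inputs satisfy $|w_i|\le L\varepsilon\delta$. Conversely, $L$ Byzantine agents acting identically can realize any such input. Apply Definition 1, Lemma 2 and $\theta(k)\to\delta$. ∎

For fixed $L$ and $D$, Theorem 2 shows that the value of $q$ needed to tolerate $\varepsilon=1$ is $\Theta(\log N)$.

**Remark 3 (one attacker).** Take $D=q+1$ in the construction, so that $\ell_0=1$. Join one Byzantine agent to the whole first block of the path from $u$, and let it show zero disagreement outside $S$. Every link, including its own, has at least $q$ two-hop paths. By (10), the gain is at least $m-\frac12$. For fixed $q$, a fraction $O(1/\log N)$ of the offset is therefore enough to have a normal agent accused.

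Case A in the proof of [1, Theorem 2] excludes false accusations by applying an attack-free envelope estimate to an attacked network. For test (2), no number of two-hop paths makes that step valid, even with $L=1$ and $P=0$.

**Remark 4 (link-dependent offsets).** Tuning $\delta$ link by link does not remove the logarithm. Let $q\ge1$ and $D=1$. Add one non-pole agent $s$ to the central block, and let $s'$ be another non-pole agent of that block. Deleting either one leaves the network above.

Among the four links from $s,s'$ to $u,v$, assume by symmetry that the largest offset belongs to a link from $s$. Let $s$ be Byzantine and use a fraction $\varepsilon$ of that offset, on that link only. By (9), both $y_u(r_j)$ and $y_v(r_j)$ oscillate by at least $\rho/2$. Hence $\limsup|z_u-z_v|$ can be made at least $\varepsilon(2m-1)\rho/2$ times the offset. One of the two links from $s'$ carries at least half of this. It raises an alarm once $\varepsilon>4/((2m-1)\rho)$.

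The logarithm is a feature of testing peaks. For a signal $f$, define its energy up to time $k$ by $|f|_k^2=\sum_{l<k}a(l)|f(l)|^2$.

**Proposition 1.** Under Assumption 1, on any network in $\mathcal N(N,q)$ with $z(0)=0$, every normal link satisfies
$$|b^Tz|_k\le13\rho\sum_{i\in S}|w_i|_k\qquad\text{for all }k .$$

*Proof.* By the triangle inequality it suffices to treat one input $w_i$. Let $(Jf)(l)=\sum_{j<l}a(j)f(j)$. Diagonalizing $H$ in (1) gives $b^Tz=F(J)w_i$, where $F(\zeta)=\zeta\,\mathbf e_i^T(I+\zeta H)^{-1}b$. In the inner product belonging to $|\cdot|_k$,
$$\operatorname{Re}\langle f,Jf\rangle=\tfrac12\Big|\sum_{l<k}a(l)f(l)\Big|^2-\tfrac12\sum_{l<k}a(l)^2|f(l)|^2\ge-\frac{|f|_k^2}{4\Delta}.$$
Von Neumann's inequality for half-planes [12] states the following. If $\operatorname{Re}\langle f,Jf\rangle\ge-\alpha\langle f,f\rangle$ for all $f$, then $\|F(J)\|\le\sup_{\operatorname{Re}\zeta\ge-\alpha}|F(\zeta)|$ for every rational $F$ bounded on that half-plane.

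So let $\operatorname{Re}\zeta\ge-1/(4\Delta)$ with $\zeta\ne0$. Put $s=1/\zeta$, $r=|s|$ and $x=(H+sI)^{-1}b$, so that $F(\zeta)=x_i$. For $0<\lambda\le2\Delta$ we have $|1+\lambda\zeta|\ge\max\{\frac12,|\lambda\zeta|\}$. Therefore
$$\lambda+r\le3|\lambda+s|,\qquad|\lambda+s|\ge\lambda .$$
The resolvent identity gives $x=y+(r-s)(H+sI)^{-1}y$. By the first inequality and Lemma 1,
$$|x_u|\le\rho+6r\|\gamma\|\|y\|\le13\rho ,$$
and the same holds for $x_v$. At any other follower $j$, $(\deg j+s)x_j$ is the sum of the neighboring values. By the second inequality, $|x_j|$ is at most the average of their moduli. The maximum principle gives $|x_i|\le13\rho$. ∎

Thus, from zero initial error, an energy test needs only a margin of $26LD/(q+2)$ between Byzantine and normal links, whatever the size of the network.

## IV. Platooning Examples

The constants in Theorem 2 are not optimized, and its construction is large. The first example shows a false accusation in a small network. The second shows why the upper bound needs a restriction on the directions of links. Both are calculated by hand.

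**An undirected platoon.** Vehicles $0,1,2,3,4$ form a two-way chain. Vehicle $4$ also exchanges data with $22$ further vehicles that have no other links. A Byzantine vehicle talks only to vehicle $3$.

Take $u=3$, $v=4$ and $r=1/10$. Series and parallel reduction gives $Y_u=1651/3410$ and $Y_v=21/10$. The equations preceding (9), with $q=0$, yield
$$y_u(r)=\frac{Y_v}{Y_u+Y_v+Y_uY_v}>0.58 .$$
Since $y_u(0)=y_u(\infty)=0$, inequality (8) gives a gain above $1.16$. An attacker that never uses more than $90\%$ of the offset can therefore make vehicles $3$ and $4$ accuse each other. A constant bias of that size eventually leaves every link inside the envelope, by Lemma 1(b).

**A directed platoon.** Form groups $V_1,\dots,V_p$, with $p\ge2$, each a two-way clique of size $\sigma$. Every vehicle in $V_j$ listens to all of $V_{j+1}$ for $j<p$, and every vehicle in $V_p$ listens to the leader. For $j\ge2$, every vehicle in $V_j$ also listens to all of $V_1$. One Byzantine vehicle applies $w_i=1$ to all of $V_1$. Every link has at least $q$ aligned two-hop paths, through the group that receives it.

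The leader reaches every follower, so the mean dynamics converge to their equilibrium. Writing $z_j$ for its value on $V_j$, we have
$$z_1-z_2=1/\sigma,\qquad z_1-z_{j+1}=2(z_1-z_j)\ \ (2\le j<p),\qquad z_p=\sigma(z_1-z_p).$$
The disagreement on the leader's links is therefore $z_p=2^{p-2}=2^{N/(q+2)-2}$. This is the familiar exponential hitting time of a biased directed chain.

## V. Conclusion

For the mean dynamics on undirected unit-weight networks with a common gain, we have found the worst-case disagreement between normal agents, up to absolute constants, in both stages. For a fixed number of two-hop paths, the envelope must exceed the initial disagreement by a factor of order $N^{2/3}$. If the numbers of attackers and of their targets are also fixed, only a fraction of order $1/\log N$ of the offset can be tolerated without persistent false alarms.

The lower bounds also apply to any broader model that contains these networks, including that of [1] with test (2). The upper bounds do not cover unequal weights, agent-dependent gains, random fluctuations or balanced directed graphs. These cases remain open.
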